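# How Many Local Minima Does Rotations Averaging Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difficulty of rotations averaging under the geodesic $L_2$ cost has mainly been studied through local convexity, which rates well-connected problems with little noise as easy. We count the local minima of these problems. On $n$ cameras with algebraic connectivity of order $n$ and any fixed smooth, positive, isotropic noise density, the cost is locally convex at all but a vanishing fraction of solutions, yet its expected number of local minima is $n^{3n/2}e^{O(n)}$. On the complete graph we find the exponential factor exactly, and it increases as the noise decreases. We also find the exact growth rate of the expected number of minima near the ground truth, which is exponential when there are uniform outliers. Finally, every instance on a large complete graph with sufficiently small errors has exponentially many local minima. The cause is the cut locus of the rotation group, which the Hessian does not detect.

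## 1 Introduction

In rotations averaging we are given a graph whose edges carry noisy relative rotations, and we seek the orientations of the vertices that fit them best. Global Structure from Motion pipelines use it to orient their cameras. A standard formulation minimizes the sum of squared residual angles by local iteration [3,4], so its local minima matter.

Wilson, Bindel and Snavely [1] asked what makes an instance hard, and answered by studying the Hessian. They traced non-convexity to the gauge ambiguity and to the curvature of the rotation group. They also proposed $\lambda_2/n$, the algebraic connectivity divided by the number of cameras, as an indicator of easiness. Behind this approach is the expectation that a cost with a positive Hessian over a large region has few local minima.

This paper tests that expectation. We take the problems that the indicator rates best, those with $\lambda_2/n$ bounded below, and ask how many local minima they have.

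These problems turn out to be far more convex than was known: modulo the gauge, the Hessian is positive definite even at a random guess. Nevertheless, the expected number of local minima is superexponential in $n$. The two facts have a common cause. The cost has a concave crease wherever a residual reaches $180^\circ$, and the creases divide the domain into a great many smooth pieces. Our formulas show that both usual predictors of difficulty can point the wrong way for this count, since less noise and more edges can each increase it.

## 2 Related Work

The closest work is the convexity analysis of [1] and its sequel by Wilson and Bindel [2]. The sequel treats the gauge by a quotient construction, which we adopt, and maps local minima experimentally. Both papers give sufficient conditions for convexity in terms of small residuals. Neither counts minima.

More is known for the chordal cost, which is smooth. Eriksson et al. [5] certify stationary points with small residuals. On the noise-free complete graph the chordal cost has no spurious minima [6], and its low-dimensional relaxations have benign landscapes on general graphs at small noise [7].

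Spurious minima of the geodesic cost are known from examples [3], and Tron et al. [8] reshape the cost to avoid them. Markdahl [9] constructs them on graphs dominated by a long cycle. Kong et al. [10] find two in a minimal planar problem with perfect measurements. Carlone and Censi [11] describe the smooth pieces of the planar cost by integer vectors. The minima in our Theorem 4 wind around a closed geodesic, like those of [9] and the regular polygons of [12]. We know of no earlier asymptotic count of local minima for multiple rotations averaging.

We use the Kac–Rice method, which gives exponential counts for smooth Gaussian landscapes [13,14]. Our landscape is neither smooth nor Gaussian, so we need a local limit theorem in growing dimension. Its proof follows the plan of McKay's enumeration of regular tournaments [15], with an exponential tilt as in Barvinok and Hartigan [16]. The correction for density at the cut locus in Theorem 3 is familiar from intrinsic means on the circle [17].

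## 3 Representing Rotations

**Angle-Axis Vectors.** A rotation by angle $\theta\in[0,\pi]$ about a unit axis $w$ has logarithm $r=\theta w$, which lies in the ball $B\subset\mathbb R^3$ of radius $\pi$. We write $e^r$ for the rotation and $[r]_\times$ for the cross product matrix. In the angular metric, $\mathrm{SO}(3)$ has volume $8\pi^2$. A uniformly random rotation has angle density $(1-\cos\theta)/\pi$, and its logarithm has density $J(r)=(1-\cos|r|)/(4\pi^2|r|^2)$ on $B$.

**Quaternions.** Unit quaternions $q,q'$ represent rotations at an angular distance $\theta$ given by $\theta^2/2=2g(|\langle q,q'\rangle|)$, where $g=\arccos^2$. For $0\le\beta<\pi$,

$$g'(\cos\beta)=-\frac{2\beta}{\sin\beta},\qquad g''(\cos\beta)=\frac{2(\sin\beta-\beta\cos\beta)}{\sin^3\beta}\ge\frac23. \tag{1}$$

The inequality follows by integrating $t\sin t\ge\sin^2t\cos t$ from $0$ to $\beta$.

**Characters.** The functions $\chi_\ell=\sin((\ell+\frac12)\theta)/\sin(\theta/2)$ are orthonormal eigenfunctions of the Laplacian of $\mathrm{SO}(3)$, with eigenvalues $-\ell(\ell+1)$. Since $(1-\cos\theta)\chi_\ell=\cos\ell\theta-\cos(\ell+1)\theta$, we have

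$$\frac{\theta^2}{2}=\sum_{\ell\ge0}a_\ell\chi_\ell,\qquad a_\ell=(-1)^\ell\Big(\frac1{\ell^2}+\frac1{(\ell+1)^2}\Big)\quad(\ell\ge1). \tag{2}$$

## 4 Rotations Averaging Problems

**Cost Function.** Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E$ and measurements $\widetilde R_{ij}=\widetilde R_{ji}^\top$. A solution $\mathcal R=(R_1,\dots,R_n)$ has residuals $r_{ij}=\log(R_i^\top\widetilde R_{ij}R_j)$ and cost

$$\phi(\mathcal R)=\frac12\sum_{ij\in E}|r_{ij}|^2 .$$

**Derivatives.** Suppose that all residual angles are below $\pi$, and perturb $R_i$ to $R_ie^{x_i}$. The gradient is $-Y$, where $Y_i=\sum_{j\sim i}r_{ij}$. By [1, Theorem 1], the Hessian $H$ has diagonal blocks $H_{ii}=\sum_{j\sim i}S(r_{ij})$ and blocks $H_{ij}=-T(r_{ij})$ on edges, where

$$S(r)=\frac\mu2I+\Big(1-\frac\mu2\Big)ww^\top,\qquad T(r)=S(r)+\frac12[r]_\times,\qquad\mu=\theta\cot\frac\theta2. \tag{3}$$

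For a uniform rotation, $\mathbb E\mu=1$ and $\mathbb ES=\mathbb ET=\frac23I$.

**Gauge Ambiguity.** Multiplying every $R_i$ on the right by one rotation preserves the cost. The *gauge directions* are the vectors $x$ with all $x_i$ equal. Their orthogonal complement is the *horizontal space*. As in [2], local convexity refers to $H$ on the horizontal space. We let $\mathcal N$ be the number of local minima with $R_n=I$, and write $A^\circ$ for a matrix $A$ with its last block row and column deleted.

**The Cut Locus.** Where a residual angle equals $\pi$, the cost of that edge is the minimum of two smooth functions with different gradients. Such a solution is never a local minimum, because every smooth branch of $\phi$ through it would have to be stationary. We call the components that remain after removing these solutions *chambers*.

**Noise.** Our random model is $\widetilde R_{ij}=R_i^*N_{ij}R_j^{*\top}$, with a fixed ground truth $R_i^*$ and errors $N_{ij}$ that are independent across edges. The errors have a density $f$ relative to the uniform distribution. We assume that $f$ is smooth and positive, and depends only on the angle. Put $f_\ell=\mathbb E\chi_\ell(N)/(2\ell+1)$, so that $|f_\ell|\le1-\min f$ for $\ell\ge1$. In proofs we replace $R_i$ by $R_i^*R_i$, which makes the ground truth the identity.

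**Graphs.** Let $d_i$ be the degrees and $\lambda_2$ the second smallest eigenvalue of the graph Laplacian $L$. We assume throughout that $\lambda_2\ge\alpha n$ for a fixed $\alpha>0$. Then $d_i\ge\alpha(n-1)$, and deleting a vertex lowers $\lambda_2$ by at most one [18]. Limits are taken as $n\to\infty$ with $\alpha$ and $f$ fixed. The constants $c,C>0$ may depend on both and may change between occurrences.

## 5 Counting Theorems for Rotations Averaging

We begin with the extent of local convexity. At a random solution the residual angles average about $126^\circ$. Even so, the Hessian is positive there.

**Theorem 1.** *Let $\mathcal R$ be uniformly random and independent of the measurements. With probability tending to one, $x^\top Hx\ge cn|x|^2$ for every horizontal $x$.*

The proof is in Appendix A.

**Some Intuition.** The Laplacian of a smooth function on a closed manifold has mean zero. Our cost escapes this constraint by placing negative curvature on its creases. This also suggests the number of minima. The expected density of stationary points is a Hessian determinant times the probability density of the gradient at zero. There are about $3n$ eigenvalues, each of order $n$, and about $3n$ gradient coordinates, each with fluctuations of order $\sqrt n$. We should therefore expect about $n^{3n/2}$ stationary points, and by Theorem 1 we should expect them to be minima.

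Our main result makes this precise. Define

$$v_f=\frac13\sum_{\ell\ge1}\ell(\ell+1)\,a_\ell^2\,(1-f_\ell^2),\qquad \gamma_f=\frac{64\pi^2}{27\,(2\pi v_f)^{3/2}}. \tag{4}$$

**Theorem 2.** *The expected number of local minima is*

$$\mathbb E\mathcal N=n^{3n/2}e^{O(n)}. \tag{5}$$

*If $G$ is complete, $f$ is real-analytic and no $f_\ell$ vanishes, then*

$$\mathbb E\mathcal N=(\gamma_f+o(1))^n\,n^{3n/2}. \tag{6}$$

*If $f\equiv1$ and $\tau(G)$ is the number of spanning trees of $G$, then*

$$\mathbb E\mathcal N=(\gamma_1+o(1))^n\,\tau(G)^{3/2},\qquad\gamma_1=\frac{64\pi^2}{(2\pi(\pi^2+6))^{3/2}}\approx0.634. \tag{7}$$

We prove this in Appendix B. The hypotheses of (6) hold for Gaussian (heat kernel) noise and for Langevin noise, with or without a fraction of uniform outliers.

The count in (6) is dominated by solutions whose errors are spread evenly over $\mathrm{SO}(3)$. A well-initialized solver works much closer to the truth, so we count there too. Fix $\delta_n\to0$ with $\delta_n\ge n^{-1/3}$. Let $\mathcal N_{\rm near}$ count the local minima at which every relative rotation $R_iR_j^\top$ is within angle $\delta_n$ of its true value.

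**Theorem 3.** *Let $G$ be complete. Put $h_f=(1+\mathbb E\mu(N))/3$ and $\eta_f=h_f-\frac23f(\pi)$, where $f(\pi)$ is the noise density at a half turn. If $\eta_f\ne0$, then*

$$\mathbb E\mathcal N_{\rm near}=\Big(\frac{h_f}{|\eta_f|}+o(1)\Big)^{3n}. \tag{8}$$

The proof is in Appendix C. At the ground truth, $h_f$ is the expected second derivative of an edge cost, and $\eta_f$ is the second derivative of the expected edge cost. They differ only because of the crease.

## 6 Consequences and Applications

**Interpretation of Theorem 2.** Composing the errors with further independent isotropic noise shrinks each $|f_\ell|$, and so does adding uniform outliers. Either change raises $v_f$ and lowers $\gamma_f$. Pure noise therefore has the smallest growth constant. For Gaussian noise, $f_\ell=e^{-\ell(\ell+1)\sigma^2/2}$, and comparing (4) with an integral gives

$$3v_f\sim4\sqrt\pi\,\sigma,\qquad\sigma^{3/2}\gamma_f\to0.408\ldots\qquad(\sigma\to0).$$

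Connectivity acts in the same unexpected direction in (7), since adding edges increases $\tau(G)$.

**Interpretation of Theorem 3.** Suppose that a fraction $\zeta$ of the measurements are uniform outliers and the rest have Gaussian noise. As $\sigma\to0$, we have $h_f\to1-\zeta/3$ and $\eta_f\to1-\zeta$. With 10% outliers, each additional camera then multiplies the expected number of minima near the truth by about $1.24$.

**A Bound for Every Instance.** Expectations can be dominated by rare instances. The next result involves no randomness, and shows that every sufficiently accurate problem on the complete graph has many minima.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be complete, and let every measurement have error angle at most $\varepsilon$. Let $k$ be odd with $3\le k\le n$, and put $n'=k\lfloor n/k\rfloor$. If $\varepsilon+(n-n')/n\le c_0/k$, then at least*

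$$\frac{n'!}{2k\,((n'/k)!)^k}$$

*different chambers contain a local minimum.*

Taking $k$ to be a small multiple of $1/\max(\varepsilon,n^{-1/2})$ gives at least $(c/\max(\varepsilon,n^{-1/2}))^n$ such chambers. For odd $n$ and $\varepsilon\le c_0/n$, there are at least $(n-1)!/2$.

*Proof.* All constants in this proof are absolute, and matrix norms are Frobenius norms. Put $\delta=\varepsilon+(n-n')/n$. Give the first $n'$ vertices colors $l_i\in\{0,\dots,k-1\}$, using each color equally often, and give the others color $0$. Define

$$u_i=\Big(\cos\frac{\pi l_i}k,\ \sin\frac{\pi l_i}k\Big),\qquad\langle u_i,u_j\rangle=s_{ij}\cos\beta_{ij},$$

with $s_{ij}=\pm1$ and $0\le\beta_{ij}<\pi/2$. Since $k$ is odd, $\cos\beta_{ij}\ge1/k$. Lift each error to a unit quaternion $a_{ij}=\bar a_{ji}$ with $|a_{ij}-1|\le\varepsilon$. Let $q\in(S^3)^n$ be a global minimizer of

$$F(q)=\sum_{i<j}g\big(s_{ij}\langle q_i,a_{ij}q_j\rangle\big).$$

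We will show that every argument of $g$ is positive at $q$. Then $\phi=2F$ near $q$, so $q$ gives a local minimum of $\phi$. Each term of $F$ is a squared spherical distance, and so is Lipschitz.

Let $W_{ij}=s_{ij}\beta_{ij}/\sin\beta_{ij}$, with $W_{ii}=1$. By symmetry, $\sum_{j\le n'}W_{ij}u_j=\lambda u_i$ for every $i$. Here $\lambda/n'$ is the $k$-point midpoint average of $\beta\cot\beta$ on $[-\pi/2,\pi/2]$. That function is concave with mean $\ln2$, so $\lambda\ge n'\ln2$. The function $(\beta/\sin\beta)^2$ is convex with mean $2\ln2$, so the $n'\times n'$ matrix $W$ has $\|W\|^2\le2n'^2\ln2$. Two of its eigenvalues equal $\lambda$. All the others are therefore at most

$$n'\sqrt{2\ln2-2\ln^22}\le\lambda-0.04\,n'. \tag{9}$$

Let $Q$ and $U$ have rows $q_i$ and $u_i$ for $i\le n'$, so that $U^\top U=\frac{n'}2I$. Write $Q=UA+Z$ with $U^\top Z=0$. Take a polar decomposition $A=(AA^\top)^{1/2}P$ with $PP^\top=I$. Put $q_i'=u_iP$ and $e_i=|q_i-q_i'|$, and let $\bar e$ be the root mean square of $e_1,\dots,e_{n'}$. Then

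$$n'\bar e^2\le\|Z\|^2+\tfrac{n'}2\|AA^\top-I\|^2. \tag{10}$$

Compare $q$ with the point obtained by replacing $q_i$ with $q_i'$ for all $i\le n'$. Let $\Delta=QQ^\top-UU^\top$. By (1), for $i<j\le n'$ the edge cost at $q$ exceeds the new edge cost by at least

$$-2W_{ij}\Delta_{ij}+\tfrac13\Delta_{ij}^2-C\varepsilon(e_i+e_j).$$

The remaining edges change by at most $C(n-n')n\bar e$ in total. Minimality of $q$, followed by (9) and (10), gives

$$\begin{aligned}C\delta n^2\bar e&\ge\operatorname{tr}Q^\top(\lambda I-W)Q+\tfrac16\|\Delta\|^2\\&\ge0.04\,n'\|Z\|^2+\tfrac{n'^2}{24}\|AA^\top-I\|^2\ge cn^2\bar e^2.\end{aligned}$$

Hence $\bar e\le C\delta$.

Next replace a single $q_i$ with $q_i'$, for any $i\le n$. For $j\le n'$ with $j\ne i$, the old edge cost exceeds the new one by at least

$$-2W_{ij}\langle q_i-q_i',q_j'\rangle-C(\varepsilon+e_j)e_i.$$

This follows from (1) if $e_j\le1/4$, and from the Lipschitz property otherwise. Now sum over $j$, using $-2\langle q_i-q_i',q_i'\rangle=e_i^2$ and the Lipschitz bound for $j>n'$. We obtain $(\lambda-1)e_i^2\le C\delta ne_i$. Thus every $e_i$ is at most $C\delta$, and every argument of $g$ is at least $1/k-C\delta>0$.

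It remains to distinguish the chambers. The product of the signs of $\langle q_i,a_{ij}q_j\rangle$ around a triangle does not depend on the lifts $q_i$, and it is constant on each chamber. At our minimum it equals $s_{ij}s_{jm}s_{mi}$. For fixed $i,j$, the number of $m\le n'$ with negative product is $n'/k$ times the cyclic distance between $l_i$ and $l_j$. So the chamber determines the coloring up to the $2k$ symmetries of the $k$-gon. □

**Applications to Solver Design.** A positive Hessian at every smooth point of a region does not imply a unique minimum there, unless creases are also excluded. Theorem 3 shows that a good initial guess does not exclude them when there are outliers. This is a reason to discard residuals near $180^\circ$, or to use a loss that flattens there as in [8], in addition to the usual statistical reasons.

## 7 Summary and Conclusions

**Future Work.** Theorems 2 and 3 concern expectations. Markov's inequality turns them into upper bounds for typical instances, but we have not proved matching typical lower bounds. We also do not estimate basins of attraction. The experiments in [2] find few minima from random starts at low noise, which suggests that most basins are very small. Sparse graphs will need a different local limit theorem.

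**Conclusion.** Well-connected rotations averaging problems are locally convex at nearly every solution, and in expectation they have $n^{3n/2}e^{O(n)}$ local minima. On the complete graph, the growth constant is explicit and increases as the data improve. The cut locus is thus a third source of non-convexity, alongside the gauge and curvature, and neither good connectivity nor accurate measurements remove it.

## Appendix A: Proof of Theorem 1

For a fixed solution, the residuals are independent, with densities $\rho_{ij}(r)=f(R_ie^rR_j^\top)J(r)$. More generally, call independent residuals $r_{ij}=-r_{ji}$ *admissible* if their densities are supported on $B$, and on $B$ are uniformly bounded below and uniformly bounded in $C^1$. Both $Y$ and $H$ are functions of the residuals alone.

Let $M$ and $\Sigma$ be the mean and covariance of $Y$, and let $\kappa_{ij}$ be the third cumulant tensor of $r_{ij}$. Admissibility gives $cL\otimes I\preceq\Sigma\preceq CL\otimes I$. We call a sequence of admissible families *regular*, with constants $h,v>0$, if the following hold uniformly in $i$:

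- **(R1)** $\mathbb EH_{ii}=hd_iI+o(n)$ and $\Sigma_{ii}=vd_iI+o(n)$.
- **(R2)** $M_i=o(n)$, $\ \sum_{j\sim i}\kappa_{ij}=o(n)$, and $\sum_{j\sim i}\kappa_{ij}/d_j=o(1)$.
- **(R3)** The fourth smallest eigenvalue of $\mathbb EH$ is at least $cn$.

The Hessian of one edge is indefinite, but it is nonnegative on average in the following strong sense.

**Lemma 1.** *The operator $\mathcal T_0$ on $L^2(\mathrm{SO}(3);\mathbb R^3)$ with kernel $\frac32T(\log R^\top R')$ has norm at most one.*

*Proof.* Take vector fields $u,u'$ and independent uniform unit quaternions $q,q'$. Move the corresponding rotations $R,R'$ along geodesics in the directions $u(R),u'(R')$. The quaternions follow great circles whose initial velocities $\xi(q),\xi'(q')\in\mathbb R^4$ are odd functions. Write $\langle q,q'\rangle=s\cos\beta$ with $s=\pm1$ and $\beta<\pi/2$. Dropping the nonnegative term containing $g''$, the second derivative of the edge cost is at least

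$$4\beta\cot\beta\,(|\xi|^2+|\xi'|^2)-8\,\frac{s\beta}{\sin\beta}\,\langle\xi,\xi'\rangle.$$

Given either quaternion, the mean of $\beta\cot\beta$ is $\frac12$. By the Funk–Hecke formula, the kernel $s\beta/\sin\beta$ acts on spherical harmonics of degree $2\ell-1$ as the scalar

$$\frac2{\pi\ell}\int_0^{\pi/2}\beta\sin(2\ell\beta)\,d\beta=\frac{(-1)^{\ell+1}}{2\ell^2}.$$

So the expected second derivative is at least $2(\|\xi\|-\|\xi'\|)^2\ge0$. By (3), it equals $\frac23(\|u\|^2+\|u'\|^2-2\langle u,\mathcal T_0u'\rangle)$. □

**Lemma 2.** *For a uniformly random solution, with probability $1-o(1)$ the residuals are regular with $h=\frac23$ and $v=v_f$. The average of $|M|^2$ over solutions is $O(n^2)$.*

*Proof.* The residual $r_{ij}$ has the law of $\log(NX)$ with $X=R_i^\top R_j$. Inverting $X$ reflects this law, and conjugating $X$ rotates it. Averaged over uniform $X$, the mean and third cumulant are therefore zero, and the covariance is a scalar matrix.

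The mean $m(X)=\mathbb E\log(NX)$ is the gradient of

$$\Psi(X)=\tfrac12\mathbb E\,\theta(NX)^2=\sum_\ell a_\ell f_\ell\chi_\ell(X). \tag{11}$$

So the averaged covariance has trace $\|\nabla(\theta^2/2)\|^2-\|\nabla\Psi\|^2=3v_f$. Given $R_i$, the sums in (R1) and (R2) have independent bounded terms. Hoeffding's inequality and a union bound prove both conditions, and independence gives the bound on $|M|^2$.

For (R3), let $\mathcal T$ be the self-adjoint operator with kernel $t(R,R')=\frac32\mathbb ET(\log R^\top NR')$. It is $\mathcal T_0$ composed with convolution by $f$. It fixes the three constant fields, and by Lemma 1 it has norm at most $1-\min f$ on their complement. The normalized adjacency matrix $A$ of $G$ has a simple eigenvalue $1$, and its other eigenvalues lie in $[-1,1-\alpha]$. Hence $A\otimes\mathcal T$ has the eigenvalue $1$ three times, has all other eigenvalues in $[-1,1-c]$, and has bounded Hilbert–Schmidt norm.

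Let $P(z)=z^4((1+z)/2)^{2k}$. For a large fixed $k$, it follows that $\operatorname{tr}P(A\otimes\mathcal T)\le3.25$.

Let $\widehat T$ be the matrix with blocks $A_{ij}t(R_i,R_j)$. For fixed $j\ge4$, expand $\operatorname{tr}\widehat T^j$ in closed walks. Walks that repeat a vertex contribute $O(1/n)$, so the mean is $\operatorname{tr}A^j\operatorname{tr}\mathcal T^j+O(1/n)$. Changing one $R_i$ changes the trace by $O(1/n)$, so the variance is $O(1/n)$. Thus $\operatorname{tr}P(\widehat T)\le3.5$ with probability $1-o(1)$.

Since $P$ is nonnegative, increasing on $[0,\infty)$, and equal to $1$ at $1$, the fourth largest eigenvalue of $\widehat T$ is then at most $1-c$. By (R1), $\mathbb EH=\frac23D^{1/2}(I-\widehat T)D^{1/2}+o(n)$ in operator norm, where $D=\operatorname{diag}(d_iI)$. This gives (R3). □

**Completing the Proof.** Let $H^{\rm off}$ be $H$ without its diagonal blocks. For independent residuals and fixed $\delta>0$,

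$$\begin{aligned}\Pr(\|H_{ii}-\mathbb EH_{ii}\|>\delta n)&\le Ce^{-c\delta^2n},\\ \Pr(\|H^{\rm off}-\mathbb EH^{\rm off}\|>\delta n)&\le C^ne^{-c\delta^2n^2}.\end{aligned} \tag{12}$$

The first bound is Hoeffding's inequality. For the second, apply that inequality to $x^\top H^{\rm off}x$, using $\sum|x_i|^2|x_j|^2\le1$, and take a union bound over a $\frac14$-net of unit vectors.

By Lemma 2 and (12), with probability $1-o(1)$ the fourth smallest eigenvalue of $H$ is at least $cn$. Likewise $\max_i|Y_i|=o(n)$. By (3), $H$ maps the gauge direction $(z,\dots,z)$ to $(-\frac12Y_i\times z)_i$. So $H$ is within $o(n)$ in norm of $\Pi H\Pi$, where $\Pi$ is the horizontal projection. The latter matrix vanishes on the three gauge directions, and its other eigenvalues must be at least $cn-o(n)$. □

## Appendix B: Proof of Theorem 2

**The Counting Formula.** Fix a spanning tree, and let $z$ list the residuals on the other edges. Given $z$, the tree residuals and $y=(Y_1,\dots,Y_{n-1})$ are related by an affine map of determinant $\pm1$. Write $\int_{Y=y}$ for integration over $z$ with $y$ fixed. This does not depend on the tree. The density of $y$ is

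$$p(y)=\int_{Y=y}\prod_e\rho_e.$$

For large $n$ the graph has no bridges, so $p$ is continuous by dominated convergence.

Consider the pairs consisting of a set of measurements and a smooth stationary solution with $R_n=I$. They form a manifold with coordinates $(\mathcal R,z)$. At such a point the derivative of $y$ with respect to the solution is $-H^\circ$. So the projection onto the measurements has Jacobian $|\det H^\circ|\prod_eJ(r_e)$, relative to the uniform distribution. By Sard's theorem, almost surely every stationary point has $\det H^\circ\ne0$. The area formula then gives

$$\mathbb E\mathcal N=\int_{\mathrm{SO}(3)^{n-1}}\mathcal I(\mathcal R)\,d\mathrm{vol},\qquad\mathcal I=\int_{Y=0}\mathbb 1\{H^\circ\succ0\}\,\det H^\circ\prod_e\rho_e. \tag{13}$$

Restricting the outer integral to a set counts the minima in that set.

We evaluate $\mathcal I$ in three lemmas. Below, $n^{O(1)}$ denotes a factor between $n^{-C}$ and $n^C$, and $A^+$ is the pseudoinverse.

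**Lemma 3.** *Let $A$ be a symmetric $3n\times3n$ matrix with bounded off-diagonal blocks. Suppose that it vanishes on the gauge directions and has all other eigenvalues in $[cn,Cn]$. Then*

$$\det A^\circ=n^{O(1)}\prod_i\det A_{ii},\qquad(A^+)_{ij}=\mathbb 1\{i=j\}A_{ii}^{-1}+O(n^{-2}).$$

*Proof.* Let $A'=A+\mathbf1\mathbf1^\top\otimes I$. Then $\det A'=n^6\det A^\circ$, and the blocks of $A'^{-1}-A^+$ are $I/n^2$. Split $A'=D+X$ into diagonal and off-diagonal blocks. The matrix $D^{-1/2}A'D^{-1/2}$ has trace $3n$, spectrum in $[c,C]$, and bounded Frobenius distance from $I$. Its log determinant is therefore bounded. For the inverse, use

$$A'^{-1}=D^{-1}-D^{-1}XD^{-1}+D^{-1}XA'^{-1}XD^{-1},$$

noting that the rows of $X$ have length $O(\sqrt n)$. □

**Lemma 4.** *Let $\Gamma=\prod_i\det(2\pi\Sigma_{ii})^{-1/2}$. For admissible residuals, $\sup p\le n^C\Gamma$. If they are also regular and $M=0$, then $p(0)\ge n^{-C}\Gamma$.*

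*Proof.* Let $\psi_e$ and $\Sigma_e$ be the characteristic function and covariance of $r_e$. For $s\in\mathbb R^{3n}$ and $e=ij$, write $u_e=s_i-s_j$. Fourier inversion gives

$$p(y)=(2\pi)^{-3(n-1)}\int_{s_n=0}e^{-\mathrm is\cdot y}\prod_e\psi_e(u_e)\,ds, \tag{14}$$

where absolute convergence follows from the bounds below. Let $Z_0=\int_{s_n=0}e^{-s^\top\Sigma s/2}ds$. By Lemma 3, $(2\pi)^{-3(n-1)}Z_0=n^{O(1)}\Gamma$.

*A majorant.* Put $\omega(u)=\log(1+|u|^2)$. We have $|\psi_e|\le e^{-c\omega}$. For small $u$ this follows from $\Sigma_e\succeq cI$. For intermediate $u$ it holds because $\rho_e$ dominates a multiple of the uniform density on $B$. For large $u$, integration by parts gives $|\psi_e|\le C/|u|$. With suitable constants, the function

$$V_e(u)=\max\{\tfrac12u^\top\Sigma_eu-C|u|^4,\ c\,\omega(u)\}$$

therefore satisfies $|\psi_e|\le e^{-V_e}$, $\ c\omega\le V_e\le C\omega$, and $V_e\le\frac12u^\top\Sigma_eu$. Let $\mathbb P_V$ be the probability measure with density $Z^{-1}e^{-\sum V_e(u_e)}$. Then $Z\ge Z_0\ge(c/n)^{3(n-1)/2}$.

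*Localization.* By Schoenberg's theorem [19], $\omega(u-u')$ is the squared distance between the images of $u$ and $u'$ under a map into Hilbert space. Put $W_k=\sum_i\omega(s_i-s_k)$. The spectral gap of $G$, applied in that Hilbert space, gives

$$\sum_eV_e(u_e)\ge c\sum_kW_k.$$

If $\sum_kW_k>Kn$, the right side is at least $cKn/2+(cn/2)\min_kW_k$. Also $\int e^{-cnW_k/2}ds\le(C/n)^{3(n-1)/2}$ for each $k$. So for a large constant $K$, the event $\mathcal E=\{\sum_kW_k\le Kn\}$ has probability $1-o(1)$ under $\mathbb P_V$. On $\mathcal E$, at least half of the vertices $k$ have $W_k\le2K$.

Fix $i\ne k$. Condition on all $s_j-s_k$ with $j\ne i$, and suppose that $\sum_{j\ne i}\omega(s_j-s_k)\le2K$. Put $x=s_i-s_k$. Since $\omega(u+u')\le2\omega(u)+2\omega(u')$,

$$cn\,\omega(x)-C\le\sum_{j\sim i}V_{ij}(s_i-s_j)\le Cn\,\omega(x)+C.$$

The conditional density of $x$ is thus at most $Cn^{3/2}(1+|x|^2)^{-cn}$. A union bound over $i,k$ shows that

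$$\Omega=\{\max_{i,j}|s_i-s_j|\le n^{-1/2}\log n\}$$

has probability $1-o(1)$. Moreover, on $\mathcal E$,

$$Q_4:=\sum_e|u_e|^4\le16\sum_{i,k}\mathbb 1\{W_k\le2K\}\,|s_i-s_k|^4,$$

and the right side has bounded mean. Consequently, for fixed $b$, the set $\Omega_b=\Omega\cap\{Q_4\le b\}$ satisfies

$$\mathbb P_V(\Omega_b^c)\le C/b+o(1). \tag{15}$$

For a large constant $b$, this gives $Z/2\le e^{Cb}Z_0$. Hence $Z\le CZ_0$, which proves the upper bound.

*The central region.* Now assume regularity and $M=0$. On $\Omega_b$, the cumulant expansion gives

$$\prod_e\psi_e(u_e)=\exp\Big(-\tfrac12s^\top\Sigma s-\tfrac{\mathrm i}6\Theta+U+o(1)\Big),\qquad\Theta=\sum_e\kappa_e[u_e,u_e,u_e],$$

where $U$ is real and $|U|\le CQ_4$. These quantities depend only on differences of the $s_i$. We may therefore compute the normalized Gaussian integral with $s$ centered of covariance $\Sigma^+$, which has norm $O(1/n)$.

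We claim that $\Theta\to0$ in $L^2$ under this law. Its gradient is given by

$$\tfrac13\nabla_i\Theta=\sum_{j\sim i}\kappa_{ij}[s_i,s_i,\cdot]-2\sum_{j\sim i}\kappa_{ij}[s_i,s_j,\cdot]+\sum_{j\sim i}\kappa_{ij}[s_j,s_j,\cdot].$$

The first sum is $o(1)$ in $L^2$ by (R2). The second is a Gaussian matrix of bounded variance applied to $s_i$, so it is $O(n^{-1/2})$ in $L^2$. The third has variance $O(1/n)$. Its mean is $o(1)$ by (R2), because Lemma 3 and (R1) give $\operatorname{Cov}(s_j)=I/(vd_j)+o(1/n)$. Since $\Theta$ is odd, the Gaussian Poincaré inequality yields $\mathbb E\Theta^2\le(C/n)\sum_i\mathbb E|\nabla_i\Theta|^2=o(1)$.

Under the Gaussian law, $\Omega$ has probability $1-o(1)$ and $Q_4$ has bounded mean. The real part of the integral over $\Omega_b$ is therefore

$$Z_0\big(\mathbb E[e^U;\Omega_b]+o(1)\big)\ge(c-o(1))Z_0,$$

with the same $c$ for all large $b$. By (15), the complement contributes at most $(C/b+o(1))Z_0$. A large fixed $b$ proves the lower bound. □

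**Lemma 5.** *Let $\mathcal D=\prod_i(hd_i)^3(2\pi vd_i)^{-3/2}$. Admissible residuals satisfying (R1) have $\mathcal I\le e^{o(n)}\mathcal D$. Regular residuals have*

$$\mathcal I=\mathcal D\exp\Big(o(n)-\big(\tfrac12+o(1)\big)M^\top\Sigma^+M\Big). \tag{16}$$

*The errors are uniform when the errors in the hypotheses are.*

*Proof. Upper bound.* If $H^\circ\succ0$, Fischer's inequality and $x\le e^{x-1}$ give

$$\det H^\circ\le\prod_{i<n}(hd_i)^3\exp\Big(\frac{\operatorname{tr}H_{ii}}{hd_i}-3\Big).$$

We can write $\sum_{i<n}\operatorname{tr}H_{ii}/(hd_i)=\sum_eb_e(r_e)$, where each $b_e$ is $O(1/n)$ in $C^1$. By (R1), $\prod_e\mathbb Ee^{b_e}=e^{3n+o(n)}$. The densities proportional to $e^{b_e}\rho_e$ are admissible and still satisfy (R1). Applying the upper bound of Lemma 4 to them proves $\mathcal I\le e^{o(n)}\mathcal D$.

*Lower bound when $M=0$.* Fix a small $\delta>0$. We show that the events in (12) contribute only $o(p(0))$ to the integral $p(0)=\int_{Y=0}\prod\rho_e$.

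For the off-diagonal event, bound the product of the tree densities by $C^n$. The tree edges change $H^{\rm off}-\mathbb EH^{\rm off}$ by $O(\sqrt n)$ in norm. Applying (12) to the other edges bounds the contribution by $C^ne^{-c\delta^2n^2}$.

For the event at vertex $i$, use a tree in which $i$ is a leaf. Fix the residuals on the non-tree edges at $i$. They determine the residual on the tree edge at $i$, whose density is at most $C$. The event confines them to a set of probability at most $Ce^{-c\delta^2n}$. The remaining integral is a value of the density $p$ for the graph $G-i$, and Lemma 4 bounds it by $n^C\Gamma$. So the contribution is at most $n^Ce^{-c\delta^2n}\Gamma$.

Since $p(0)\ge n^{-C}\Gamma$ and $\Gamma=e^{O(n\log n)}$, the sum of these contributions is $o(p(0))$. Outside the events, $\|H-\mathbb EH\|\le2\delta n$. When $Y=0$, the matrix $H$ vanishes on the gauge directions, so by (R3) it satisfies the hypotheses of Lemma 3. Thus $H^\circ\succ0$ and $\det H^\circ\ge e^{-C\delta n}\prod_i(hd_i)^3$. Letting $\delta\to0$ proves (16) when $M=0$.

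*Removing the mean.* Let $\Lambda(t)=\log\mathbb Ee^{t\cdot Y}$. For $\|t\|_\infty\le1$, each coordinate satisfies

$$\nabla\Lambda(t)=M+\Sigma t+O(n\|t\|_\infty^2).$$

Lemma 3 gives $\|\Sigma^+\|_{\infty\to\infty}\le C_1/n$. So $t\mapsto t-\Sigma^+\nabla\Lambda(t)$ maps the set of horizontal $t$ with $\|t\|_\infty\le2C_1\|M\|_\infty/n$ into itself. Brouwer's theorem gives a fixed point $t$, which has $\nabla\Lambda(t)=0$ and $\|t\|_\infty=o(1)$.

Reweight the residuals by $e^{t\cdot Y-\Lambda(t)}$. They remain independent and admissible, and each density changes by a factor $1+o(1)$. The new family is therefore regular, and its $Y$ has mean zero. On $Y=0$ the weight is constant, so the old value of $\mathcal I$ is $e^{\Lambda(t)}$ times the new one.

On the segment from $0$ to $t$, the Hessian of $\Lambda$ is $(1+o(1))\Sigma$ as a quadratic form. If $\bar\Sigma$ is its average there, then $M=-\bar\Sigma t$. Taylor's theorem at $t$ gives $\Lambda(t)=-(\frac12+o(1))t^\top\bar\Sigma t=-(\frac12+o(1))M^\top\Sigma^+M$. □

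**Proof of (5) and (7).** Since $\|H\|\le Cn$, Lemma 4 gives, at every solution,

$$\mathcal I\le(Cn)^{3n}p(0)\le C^nn^{3n/2}. \tag{17}$$

By Lemma 2 and Markov's inequality, a fixed positive fraction of solutions are regular and have $M^\top\Sigma^+M=O(n)$. Together with (13) and (16), this proves (5).

If $f\equiv1$, every solution is regular, with $M=0$, $h=\frac23$ and $v=\mathbb E\theta^2/3=(\pi^2+6)/9$. The matrix-tree theorem and Lemma 3, applied to $L\otimes I$, give $\tau(G)=n^{O(1)}\prod_id_i$. Now (13) and (16) give (7).

**Lower Bound in (6).** On the complete graph, $M_i=\sum_{j=1}^nm(R_i^\top R_j)$, since $m(I)=0$. For uniform $R_j$, the fields $X\mapsto m(X^\top R_j)$ are independent, centered and bounded in the Sobolev space $H^2(\mathrm{SO}(3);\mathbb R^3)$. This space embeds continuously in the continuous fields.

By the central limit theorem in Hilbert space [20], the sum of these fields divided by $\sqrt n$ converges in law to a centered Gaussian. Such a law gives positive mass to every ball about zero. So for each $\delta>0$, the fraction of solutions with $|M|^2\le\delta n^2$ stays bounded below. Lemma 2, (13) and (16) give $\mathbb E\mathcal N\ge e^{-C\delta n-o(n)}\gamma_f^nn^{3n/2}$. Let $\delta\to0$.

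**Upper Bound in (6).** By gauge invariance, we may average $\mathcal I$ over $n$ independent uniform rotations and multiply by $(8\pi^2)^{n-1}$. Let $\nu$ be their empirical measure, and define the weakly continuous functional

$$\Phi(\nu)=\int\Big|\int m(X^\top X')\,\nu(dX')\Big|^2\nu(dX).$$

Then $|M|^2=n^3\Phi(\nu)$. Fix a weakly open neighborhood $\mathcal U$ of the uniform measure and a number $\delta>0$. We split the solutions into three classes.

*First, $\nu\in\mathcal U$.* The moments of a residual are continuous in $(R_i,R_j)$. So (R1) holds with $h=\frac23$ and $v=v_f$, up to a relative error that tends to zero as $\mathcal U$ shrinks. By Lemma 5, for any $\epsilon>0$ we can choose $\mathcal U$ so that this class contributes at most $(\gamma_f+\epsilon)^nn^{3n/2}$.

*Second, $\Phi(\nu)>\delta$.* Put $u=M/|M|$. The equation $Y=0$ implies

$$\sum_{ij\in E}(u_i-u_j)\cdot(r_{ij}-\mathbb Er_{ij})=-|M|.$$

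We have $\sum_E|u_i-u_j|^2\le n$, so the tree edges contribute $O(n)=o(|M|)$. Bound their densities by constants and apply Hoeffding's inequality to the other edges. This gives $p(0)\le C^ne^{-c\delta n^2}$. By (17), the class is negligible.

*Third, $\nu\notin\mathcal U$ and $\Phi(\nu)\le\delta$.* These measures form a compact set. By Sanov's theorem [21], its probability is at most $e^{-nK_\delta+o(n)}$, where $K_\delta$ is its least relative entropy with respect to the uniform measure. By (17), it suffices to show that $K_\delta\to\infty$ as $\delta\to0$.

Otherwise, compactness and lower semicontinuity give a measure $\nu\notin\mathcal U$ with finite relative entropy and $\Phi(\nu)=0$. It is absolutely continuous. The real-analytic field $X\mapsto\int m(X^\top X')\nu(dX')$ therefore vanishes on a set of positive volume, and hence everywhere. So $\int\Psi(X^\top X')\nu(dX')$ is constant in $X$. Since $a_\ell f_\ell\ne0$ for all $\ell\ge1$, (11) shows that every nontrivial Fourier coefficient of $\nu$ vanishes. Thus $\nu$ is uniform, which contradicts $\nu\notin\mathcal U$. □

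## Appendix C: Proof of Theorem 3

Write $R_i=e^{x_i}$ with $x_n=0$. In the region being counted, $|x_i|\le\delta_n$, and every residual density is $(1+o(1))f(e^r)J(r)$. This limiting density is radial. It has zero mean, zero third cumulant and some covariance $v_0I$, and it gives $\mathbb ES=\mathbb ET=h_fI$. So the residuals are regular, uniformly over the region, with $h=h_f$ and $v=v_0$. Also $\Sigma=(v_0+o(1))nI$ on the horizontal space.

By symmetry, the Hessian of $\Psi$ at the identity is a scalar matrix $\eta I$. Moving the Laplacian onto $f$ and integrating by parts twice gives

$$\begin{aligned}3\eta=\Delta\Psi(I)&=-\int_0^\pi\theta f'(\theta)\,\frac{1-\cos\theta}{\pi}\,d\theta\\&=1+\mathbb E\mu(N)-2f(\pi).\end{aligned}$$

Hence $\eta=\eta_f$, and

$$m(R_i^\top R_j)=\eta_f(x_j-x_i)+O(\delta_n|x_j-x_i|).$$

Sum over $j$, and let $\Pi$ be the horizontal projection. Then $M=-\eta_fn\Pi x$, with an error of norm $O(\delta_nn|\Pi x|)$. Therefore

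$$M^\top\Sigma^+M=(1+o(1))\,\frac{\eta_f^2\,n}{v_0}\,|\Pi x|^2.$$

Substitute this in (16), and integrate over the region using (13). The volume element is $e^{o(n)}dx_1\cdots dx_{n-1}$. Under the resulting Gaussian weight, each $x_i-x_j$ has variance $O(1/n)$. Since $\delta_n\ge n^{-1/3}$, the region carries a fraction $1-o(1)$ of the Gaussian mass. We conclude that

$$\mathbb E\mathcal N_{\rm near}=e^{o(n)}\left[\frac{(h_fn)^3}{(2\pi v_0n)^{3/2}}\Big(\frac{2\pi v_0}{\eta_f^2\,n}\Big)^{3/2}\right]^n=e^{o(n)}\Big(\frac{h_f}{|\eta_f|}\Big)^{3n}.\qquad\square$$
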